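\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\malocate}{\textnormal{\texttt{MALocate}}}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cL}{\mathcal L}
\newcommand{\hM}{\widehat M}
\newcommand{\hR}{\widehat R}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\inner}[2]{\langle #1,#2\rangle}

\title{A short analysis of active multiple matrix completion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the problem of sharing a sampling budget between several matrix
completion problems of unknown ranks. Locatelli, Carpentier and Valko solved it
with an algorithm called \malocate, and we give a short proof of their bound on
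its loss. Whenever the algorithm selects a matrix, the index of that one matrix
bounds the whole final loss. This limits the number of samples the matrix can
hold, and adding up the limits gives the theorem. We also prove the
single-matrix estimates that the original analysis quotes, and we obtain the
accompanying lower bound, for every loss parameter, from a Gaussian posterior
variance.
\end{abstract}

\section{Introduction}

In this note, we study a learner who must complete $K$ low-rank matrices from $n$
noisy entries in total, and who decides sequentially which matrix to query.
Matrices of high rank need more samples, but the ranks are hidden.
\citet{lcv} introduced this problem together with the algorithm \malocate.
Their main theorem says that, up to a constant, it enjoys the guarantee of the
best allocation computed from the ranks. We know of no proof of this theorem
other than theirs.

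The algorithm combines the square-root lasso of \citet{klopp} with the error
estimate of \citet{ckln}, which uses entries observed twice. Its sampling rule
belongs to a family studied by \citet{clgma} for estimating means, by \citet{sjg}
for estimating distributions, and by \citet{ace} for $p$-norms of variances. Those
analyses show that the sample counts stay near an oracle allocation. Locatelli et
al.\ point out that this can fail here, because a lucky early estimate may keep a
matrix from being sampled again. They therefore find a heavily sampled matrix by
pigeonhole, and examine its last two selections as well as an earlier selection
of every other matrix. This gives two bounds on each error, one increasing and
one decreasing in the sample count. They maximize the smaller of the two over
the count, and then recombine the $K$ results.

In this note, we replace that argument by one chain of inequalities and one sum.
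The sampling rule bounds the \emph{whole} loss by $n^{1/p}$ times the index of the
selected matrix, so the rate of estimation is needed for that matrix only.
There are no two bounds to balance and no rounds to compare. Looking at an arm
at the moment it is selected is standard in the works above, and summing a common
threshold over all arms is familiar from divisor methods of apportionment
\citep{by}. What we add is the use of the final loss itself as that threshold.

No work is moved into citations. The original proof quotes three facts about a
single matrix, and we use the same three. We also prove them from general
concentration inequalities, since the published versions do not quite give the
stated confidence level or cover the smallest batches.

\section{Multiple matrix completion setting}

We first fix the model and the estimates for one matrix, and then turn to the
active problem. Logarithms are natural unless a base is shown.

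\subsection{Single matrix completion setting}

Let $M$ be a $d\times d$ matrix of rank $r\ge1$, with $d\ge2$. An observation is a
pair $(X_i,Y_i)$ with
\[
Y_i=\inner{X_i}{M}+\sigma\varepsilon_i ,
\]
where $X_i$ is the indicator matrix of a uniformly random entry, $\sigma\ge0$, and
$\varepsilon_i$ has mean $0$ and variance $1$. All the $X_i$ and $\varepsilon_i$ are
independent. As in \citet{lcv}, the noise is bounded, say
$|\varepsilon_i|\le\kappa$, and a known number $A$ bounds both $|Y_i|$ and the
largest absolute entry $\norm M_\infty$. We write $\norm\cdot_F$,
$\norm\cdot_\star$ and $\norm\cdot$ for the Frobenius, nuclear and operator norms.

\subsection{Square-root lasso estimator}

A \emph{batch} consists of $2m$ observations. Its first half gives the estimator
\[
\hM\in\operatorname*{arg\,min}_{\norm B_\infty\le A}
\bigl\{Q(B)+\lambda\norm B_\star\bigr\},\qquad
Q(B)=\Bigl(\frac1m\sum_{i=1}^m(Y_i-\inner{X_i}{B})^2\Bigr)^{1/2},\qquad
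\lambda=C'\sqrt{\frac{\log d}{dm}},
\]
where $C'$ is a large enough constant. Any $C'\ge15\kappa$ will do.

\begin{prop}[estimation error, after \citealp{klopp}]\label{p:lasso}
There is a constant $C_0=C_0(\kappa,C')$ such that, if $m\ge d\log d$, then with
probability at least $1-3/d$,
\[
\norm{\hM-M}_F^2\le C_0A^2\,\frac{rd^3\log d}{m}.
\]
\end{prop}

This is essentially Klopp's Theorem~10, which Locatelli et al.\ use as a black box.
Her constants also depend on the tails of $\varepsilon_i$. Her choice of $\lambda$ is
derived for $m\ge2d\log^2(2d)$, which the first batches of \malocate{} do not
satisfy, so we include a proof in Appendix~\ref{a:lasso}.

\subsection{Adaptive confidence sets}

Let $S$ be the set of entries observed at least twice in the second half of the
batch, and let $N=|S|$. For $x\in S$, let $Y_x,Y_x'$ be the first two observations of
$x$ in that half. Define
\[
\hR=\frac1N\sum_{x\in S}(Y_x-\hM_x)(Y'_x-\hM_x),\qquad
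w=8A^2\sqrt{\frac{\log d}{N}},\qquad
\beta=d^2(\hR+w).
\]
If $N=0$, set $\hR=0$ and $w=\beta=\infty$. We call $\beta$ the \emph{certificate} of
the batch. The next two statements are versions of results of \citet{ckln}.

\begin{prop}[accuracy of $\hR$]\label{p:conc}
With probability at least $1-4/d^2$, we have
$\bigl|\hR-\norm{\hM-M}_F^2/d^2\bigr|\le w$.
\end{prop}

\begin{prop}[number of repeated entries]\label{p:count}
If $d\log d\le m\le d^2/2$, then $N\ge m^2/(80d^2)$ with probability at least
$1-4/d$.
\end{prop}

Both are proved in Appendix~\ref{a:ub}. In place of $4/d$, the bound used by
Locatelli et al.\ has the failure probability $\exp(-\log^2d/372)$, which is at most
$1/d$ only for $d\ge e^{372}$. Proposition~\ref{p:count} gives their announced
confidence level in all dimensions.

\subsection{Active multiple matrix completion}

Now there are $K$ matrices $M^k$ as above, with dimensions $d_k$ and unknown ranks
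$r_k$. The learner chooses, based on the past, the matrix from which each
observation comes. For $p\in[1,\infty]$, the loss of its final estimates is
\[
\cL_n^p=\Bigl(\sum_{k}\norm{\hM^k-M^k}_F^{2p}\Bigr)^{1/p},
\]
read as a maximum when $p=\infty$. Throughout, we use
\[
c_k=r_kd_k^3\log d_k,\qquad \frac1q=1+\frac1p,\qquad
\norm c_q=\Bigl(\sum_kc_k^q\Bigr)^{1/q}.
\]

\section{\malocate{} algorithm}

We recall the algorithm of \citet{lcv}, writing $b_k$ for their $d_k^2B_k$. Let
$\tau_k=4\lceil(d_k\log d_k+1)/2\rceil$ and $n_0=\sum_k\tau_k$. Start from $T_k=0$ and
$b_k=\infty$ for all $k$, and repeat the following step while $\sum_kT_k\le n$.
\begin{enumerate}
\item Select a matrix $j$ with the largest \emph{index} $b_jT_j^{-1/p}$. The index is
infinite when $b_j=\infty$.
\item Draw a fresh batch of size $\max(T_j,\tau_j)$ from $M^j$, and add this size to
$T_j$.
\item Compute the estimator $\hM$ and the certificate $\beta$ of this batch. If
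$\beta\le b_j$, set $\hM^j\gets\hM$ and $b_j\gets\beta$.
\end{enumerate}
The output is $(\hM^1,\dots,\hM^K)$. Note that $b_k$ never increases, and that the
successive batches of $M^k$ have the fixed sizes
$\tau_k,\tau_k,2\tau_k,4\tau_k,\dots$

\section{Analysis}

We state the upper bound first, then discuss its range of validity, and finish
with the lower bound.

\subsection{Upper bound on the loss of \malocate}

Call a run \emph{high-dimensional} if, for every $k$, no batch drawn from $M^k$ has
more than $d_k^2$ observations.

\begin{thm}[\citealp{lcv}, Theorem 1]\label{t:ub}
Let $p\in[1,\infty]$ and $n\ge2n_0$. There is an event of probability at least
$1-\sum_k16\log(d_k)/d_k$ on which every high-dimensional run of \malocate{}
satisfies
\[
\cL_n^p\le CA^2\,\frac{\norm c_q}{n}
=\frac{CA^2}{n}\Bigl(\sum_{k=1}^K(r_kd_k^3\log d_k)^{\frac p{p+1}}\Bigr)^{\frac{p+1}p},
\qquad C=64(C_0+144).
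\]
\end{thm}

The original statement does not display the two conditions on the sample sizes,
but its proof uses both. It assumes $n\ge48\sum_kd_k\log d_k$, which implies
$n\ge2n_0$. It defines its favorable events only for samples of size at most
$d_k^2$, and the conclusion of that paper sets larger samples aside.

The proof is in Appendix~\ref{a:ub}, and its idea fits in one line. When matrix $j$ is
selected, we have $b_k\le b_j(T_k/T_j)^{1/p}$ for all $k$. Hence
\[
\cL_n^p\le\norm b_p\le b_j\,(n/T_j)^{1/p}.
\]
Since $b_j=O(c_j/T_j)$, a large final loss forces every $T_j$ to stay small. But the
$T_j$ have to exhaust the budget.

\begin{corollary}[max loss]
For $p=\infty$, the bound of Theorem~\ref{t:ub} reads
\[
\max_k\norm{\hM^k-M^k}_F^2\le\frac{CA^2}{n}\sum_kr_kd_k^3\log d_k .
\]
\end{corollary}

The following remarks are not needed for the theorem. They are verified at the
end of Appendix~\ref{a:ub}.

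\begin{remark}\label{r:need}
Some restriction on large samples is necessary. Without the word
``high-dimensional'', Theorem~\ref{t:ub} is false, already for $K=2$.
\end{remark}

\begin{remark}\label{r:apriori}
The restriction can be placed on the budget instead of the run. Let
$n_k^*=nc_k^q/\sum_jc_j^q$ be the oracle allocation. If $n_k^*\le d_k^2$ and
$n\le d_k^{d_k}$ for all $k$, then Theorem~\ref{t:ub} holds for all runs.
\end{remark}

\subsection{Lower bound}

\begin{thm}\label{t:lb}
Let $p\in[1,\infty]$ and $1\le r_k\le d_k$. For every active strategy that takes at
most $n$ observations with $\mathcal N(0,A^2)$ noise, there are matrices
$M^k\in\mathbb R^{d_k\times d_k}$ of rank at most $r_k$ for which
\[
\E\,\cL_n^p\ge\frac{A^2}{2n}\Bigl(\sum_k(r_kd_k^3)^q\Bigr)^{1/q}.
\]
\end{thm}

Theorem~2 of \citet{lcv} is the case $p=\infty$, with $2048$ in place of $2$. As in
that statement, the noise is Gaussian and no bound is imposed on the entries.
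Their proof uses a Gilbert--Varshamov packing and a Fano-type inequality. Ours, in
Appendix~\ref{a:lb}, uses the classical device of a wide Gaussian prior
\citep[Chapter~5]{lc}.

\section{Conclusion and discussion}

We derived the guarantee of \malocate{} from one inequality, valid at each
selection. The argument uses three properties of $b_k$: it dominates the current
error, it never increases, and it is $O(c_k/T_k)$. It therefore applies to any
family of estimation problems with such certificates. It does not remove the
logarithm that separates Theorems~\ref{t:ub} and~\ref{t:lb}. \citet{lw} remove that
factor for a single matrix when the sample is somewhat larger, but the width $w$
would have to be reconsidered as well.

\appendix

\section{Upper bound for \malocate}\label{a:ub}

We begin with the two facts about the second half of a batch.

\begin{proof}[Proof of Proposition~\ref{p:conc}]
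Take $N$ independent variables, each confined to an interval of length $\ell$. Their
average differs from its expectation by more than $t$ with probability at most
$2e^{-2Nt^2/\ell^2}$. The same holds for $N$ draws without replacement from a list of
numbers in such an interval \citep[Theorem~2 and Section~6]{hoeffding}. For
$\ell=4A^2$ and $t=w/2$, the bound equals $2/d^2$. We use it twice.

Condition on the first half of the batch and on the value of $N\ge1$, and let
$\Delta=\hM-M$. By symmetry, $S$ is a uniformly random set of $N$ entries. Since
$\Delta_x^2\in[0,4A^2]$, the average $N^{-1}\sum_{x\in S}\Delta_x^2$ is within $w/2$ of
$\norm\Delta_F^2/d^2$, except with probability $2/d^2$.

Now condition also on all the locations. The $N$ products in $\hR$ are independent,
with means $\Delta_x^2$. The two factors of a product lie in one interval $[-u,v]$ with
$u,v\ge0$ and $u+v=2A$. So the product lies in $[-uv,\max(u,v)^2]$, which has length
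at most $4A^2$. Thus $\hR$ is within $w/2$ of $N^{-1}\sum_{x\in S}\Delta_x^2$, except
with probability $2/d^2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:count}]
Counting the entries seen exactly twice, and using $2\le m\le d^2/2$, we get
\[
\mu:=\E N\ge\frac1{d^2}\binom m2\Bigl(1-\frac1{d^2}\Bigr)^{m-2}
\ge\frac{m(m-1)}{2d^2}\Bigl(1-\frac{m-2}{2m}\Bigr)
\ge\frac{m^2}{4d^2}\ge\frac{\log^2d}4 .
\]
The numbers $\nu_x$ of visits to the entries are negatively associated \citep{dr}. In
particular, $\E\prod_xf(\nu_x)\le\prod_x\E f(\nu_x)$ for every nonincreasing $f\ge0$.
With $f(\nu)=e^{-3\cdot\mathbf 1\{\nu\ge2\}}$, this gives
$\E e^{-3N}\le e^{-(1-e^{-3})\mu}\le e^{-19\mu/20}$. By Markov's inequality,
\[
\Prob(N\le\mu/20)\le e^{-4\mu/5}\le e^{-(\log^2d)/5}\le e^{5/4-\log d}\le4/d.
\qedhere
\]
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{t:ub}]
\emph{The event.} We may assume that every $d_k\ge8$, since otherwise the claimed
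probability is negative. Then $\tau_k\ge2d_k\log d_k\ge4d_k$, so the $s$-th batch of
$M^k$ has size at least $2^sd_k$. Hence at most $\log_2d_k\le2\log d_k$ of its batches
have size at most $d_k^2$. Each is a fresh sample, and violates one of
Propositions~\ref{p:lasso}--\ref{p:count} with probability at most $8/d_k$. So with
probability at least $1-\sum_k16\log(d_k)/d_k$ there is no violation, and each such
batch, of size $2m$, satisfies
\[
\norm{\hM-M^k}_F^2\le\beta\le\norm{\hM-M^k}_F^2+2d_k^2w
\le(C_0+144)A^2\,\frac{c_k}{m}.
\]

Consider a high-dimensional run on this event. Put $a_k=4(C_0+144)A^2c_k$ and
$L=\cL_n^p$, and assume $L>0$. All certificates are finite, so the first $K$ steps
select each matrix once. From then on,
\begin{equation}\label{e:inv}
L\le\norm b_p\qquad\text{and}\qquad b_k\le a_k/T_k\quad\text{for all }k.
\end{equation}
The first inequality holds because $b_k$ never increases and its final value
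dominates the final error. The second holds because $b_k$ is at most the certificate
of the latest batch of $M^k$, whose size is $2m\ge T_k/2$.

\emph{The allocation.} Suppose that a step after the first $K$ selects $j$. At the
start of that step, $\sum_kT_k\le n$ and $b_k\le b_j(T_k/T_j)^{1/p}$ for all $k$.
Therefore
\begin{equation}\label{e:key}
L\le\norm b_p\le b_j\Bigl(\frac n{T_j}\Bigr)^{1/p}
\le\frac{a_j}{n}\Bigl(\frac n{T_j}\Bigr)^{1/q},
\qquad\text{and so}\qquad T_j\le n\Bigl(\frac{a_j}{nL}\Bigr)^q .
\end{equation}
The step doubles $T_j$. Thus every matrix $j$ ends either with $\tau_j$ samples or with
at most $2n(a_j/(nL))^q$ samples. The final total exceeds $n$, and $n_0\le n/2$, so
\[
n\le\frac n2+2n\Bigl(\frac{\norm a_q}{nL}\Bigr)^q .
\]
Hence $nL\le4^{1/q}\norm a_q\le16\norm a_q=CA^2\norm c_q$.
\end{proof}

\begin{proof}[Proof of Remark~\ref{r:need}]
Take $K=2$, $p=\infty$ and $\sigma=0$. Let each matrix have a single nonzero entry,
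equal to $A$. Without noise, $0\le\hR\le4A^2$. Since $N\le d^2$, we always have
$b_1\ge8A^2d_1\sqrt{\log d_1}$, whereas a finite $b_2$ is at most
$A^2d_2^2(4+8\sqrt{\log d_2})$. Choose $d_2$ large, and then $d_1$ so large that the
first quantity exceeds the second. With probability close to one, both first
batches have $N\ge1$, and that of $M^2$ misses the nonzero entry. Then $\hM^2=0$, and
$M^2$ is never selected again. The loss is at least $A^2$ for every $n\ge2n_0$, while
the bound tends to $0$ as $n\to\infty$.
\end{proof}

\begin{proof}[Proof of Remark~\ref{r:apriori}]
Again let every $d_k\ge8$. A run draws at most $\log_2n\le d_k\log_2d_k$ batches from
$M^k$. Require Proposition~\ref{p:conc} for all of them, and
Propositions~\ref{p:lasso} and~\ref{p:count} for those of size at most $d_k^2$. For
matrix $k$, this fails with probability at most
$11\log_2(d_k)/d_k\le16\log(d_k)/d_k$. High-dimensional runs are handled as before.
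In any other run, take the first step that draws too large a batch, say from $M^j$.
It is not among the first $K$ steps, because $\tau_j\le d_j^2$. All certificates
dominate their errors and all earlier batches are small, so \eqref{e:inv} and
\eqref{e:key} hold at the start of this step. There
$T_j>d_j^2\ge n_j^*=n(a_j/\norm a_q)^q$, so \eqref{e:key} gives $nL\le\norm a_q$.
\end{proof}

\section{Lower bound for every loss parameter}\label{a:lb}

\begin{proof}[Proof of Theorem~\ref{t:lb}]
Partition the columns of $M^k$ into $r_k$ nonempty groups. This cuts each row into
$r_k$ blocks, giving $r_kd_k$ blocks in all. Make $M^k$ constant on each block, so
that its rank is at most $r_k$. Draw all block values independently from
$\mathcal N(0,A^2/\gamma)$, where $\gamma=n/\sum_kd_k^2$. Expectations below include
this draw.

Let $n_k$ be the expected number of observations of $M^k$, and let $N_G$ be the number
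that fall in its block $G$. Locations are uniform, so $\E N_G=n_k|G|/d_k^2$. The
choices of the strategy depend on the matrices only through past data, so they
contribute to the likelihood no factor involving the block values. The posterior
law of the value of $G$ is therefore Gaussian, with variance $A^2/(N_G+\gamma)$. By
Jensen's inequality and $|G|\ge1$,
\[
x_k:=\E\norm{\hM^k-M^k}_F^2\ge\sum_G\frac{A^2|G|}{n_k|G|/d_k^2+\gamma}
\ge\frac{A^2r_kd_k^3}{y_k},\qquad y_k:=n_k+\gamma d_k^2 .
\]
We have $\norm y_1\le2n$, and $\norm x_p\le\E\cL_n^p$ by convexity. Since
$1/q=1/p+1$, H\"older's inequality gives
\[
A^2\norm{(r_kd_k^3)_k}_q\le\norm{(x_ky_k)_k}_q\le\norm x_p\norm y_1\le2n\,\E\cL_n^p .
\]
Some choice of the block values has expected loss at least this average.
\end{proof}

\section{Error of the square-root lasso}\label{a:lasso}

This appendix has no counterpart in \citet{lcv}, where the result is quoted. We
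follow the plan of \citet{klopp}, but replace her peeling step by localization
through convexity, as in \citet[Chapter~6]{bvdg}. We use two general tools.

\begin{enumerate}
\item[(a)] \citep[Theorem~6.1.1]{tropp} Let $Z$ be a sum of independent centered
$d\times d$ matrices of norm at most $U$, and let
$v=\max(\norm{\E ZZ^{\mathsf T}},\norm{\E Z^{\mathsf T}Z})$. Then
\[
\Prob(\norm Z\ge t)\le2d\exp\Bigl(-\frac{t^2}{2v+2Ut/3}\Bigr),\qquad
\E\norm Z\le\sqrt{2v\log(2d)}+\frac U3\log(2d).
\]
\item[(b)] \citep[Theorems~2.1 and~A.6]{bbm} For i.i.d.\ $X_i$ and independent uniform
signs $\eta_i$, let
$\mathcal R(\mathcal F)=\E\sup_{f\in\mathcal F}\frac1m\sum_i\eta_if(X_i)$. If all
$f\in\mathcal F$ have values in $[0,\ell]$ and variance at most $v$, then with
probability at least $1-e^{-x}$,
\[
\sup_{f\in\mathcal F}\Bigl(\E f(X_1)-\frac1m\sum_if(X_i)\Bigr)
\le4\mathcal R(\mathcal F)+\sqrt{\frac{2vx}m}+\frac{4\ell x}{3m}.
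\]
Moreover, composing any class with a $\Lambda$-Lipschitz function multiplies
$\mathcal R$ by at most $\Lambda$.
\end{enumerate}

\begin{proof}[Proof of Proposition~\ref{p:lasso}]
Put $\delta^2=A^2rd\log(d)/m$ and $\rho=(36C'+300)\delta$. We prove the claim with
$C_0=\max\{(36C'+300)^2,8\kappa^4\}$. If $m<2\kappa^4\log d$, it follows from
$\norm{\hM-M}_\infty\le2A$, so assume the opposite. Write
$W=\frac\sigma m\sum_i\varepsilon_iX_i$ and
$\norm\Delta_m^2=\frac1m\sum_i\inner{X_i}{\Delta}^2$.

\emph{The noise.} Apply (a) with $U=\kappa\ge1$ and $v=m/d\ge\log d$. It gives
$\norm W\le5\kappa\sigma\sqrt{\log(d)/(dm)}$, except with probability $1/d$. By
Hoeffding's inequality, $Q(M)^2\ge\sigma^2/2$, except with probability
$e^{-m/(2\kappa^4)}\le1/d$. As $C'\ge15\kappa$, these two bounds imply
\begin{equation}\label{e:noise}
\norm W\le\lambda Q(M)/2 .
\end{equation}

\emph{The design.} Let $\mathcal D$ be the set of matrices $\Delta$ with
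$\norm\Delta_F=d\rho$, $\norm\Delta_\infty\le2A$ and
$\norm\Delta_\star\le6\sqrt r\,d\rho$. The functions $\inner\cdot\Delta^2$, for
$\Delta\in\mathcal D$, have mean $\rho^2$, values in $[0,4A^2]$ and variance at most
$4A^2\rho^2$. Squaring is $4A$-Lipschitz on $[-2A,2A]$, and (a) gives
$\E\norm{\frac1m\sum_i\eta_iX_i}\le3\sqrt{\log(d)/(dm)}$. By the duality of the nuclear
and operator norms, this class has $\mathcal R\le72\delta\rho$. So by (b), except with
probability $1/d$,
\begin{equation}\label{e:design}
\norm\Delta_m^2\ge\rho^2-291\delta\rho-6\delta^2>36C'\delta\rho
\qquad\text{for all }\Delta\in\mathcal D .
\end{equation}

\emph{Conclusion.} Assume \eqref{e:noise} and \eqref{e:design}, and suppose that
$\norm{\hM-M}_F>d\rho$. By convexity, the segment from $M$ to $\hM$ contains a point
$M+\Delta$ with $\norm\Delta_F=d\rho$, $\norm{M+\Delta}_\infty\le A$ and
\begin{equation}\label{e:basic}
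Q(M+\Delta)+\lambda\norm{M+\Delta}_\star\le Q(M)+\lambda\norm M_\star .
\end{equation}
By Cauchy--Schwarz, $Q(M)Q(M+\Delta)\ge Q(M)^2-\inner W\Delta$. With \eqref{e:noise},
this gives $Q(M+\Delta)\ge Q(M)-\lambda\norm\Delta_\star/2$, which also holds when
$Q(M)=0$. So \eqref{e:basic} yields
$\norm{M+\Delta}_\star\le\norm M_\star+\norm\Delta_\star/2$.

Let $P$ and $P'$ project onto the orthogonal complements of the column and row spaces
of $M$, and let $\Delta_1=\Delta-P\Delta P'$. Then $\Delta_1$ has rank at most $2r$ and
$\norm{\Delta_1}_F\le\norm\Delta_F$. Also
$\norm{M+P\Delta P'}_\star=\norm M_\star+\norm{P\Delta P'}_\star$, so
$\norm{M+\Delta}_\star\ge\norm M_\star+\norm\Delta_\star-2\norm{\Delta_1}_\star$. Hence
\[
\norm\Delta_\star\le4\norm{\Delta_1}_\star\le4\sqrt{2r}\,d\rho\le6\sqrt r\,d\rho,
\]
and $\Delta\in\mathcal D$. Finally, $Q(M)$ and $Q(M+\Delta)$ are at most $2A$, and
\eqref{e:basic} gives $Q(M+\Delta)-Q(M)\le\lambda\norm\Delta_\star$. Therefore
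\[
\norm\Delta_m^2=Q(M+\Delta)^2-Q(M)^2+2\inner W\Delta
\le6A\lambda\norm\Delta_\star\le36C'\delta\rho,
\]
which contradicts \eqref{e:design}.
\end{proof}

\end{document}
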